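# One swap inequality for CHOIR: a short proof of the certification guarantee for crash injury severity

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate for a crash-injury model has to hold within safety strata, tolerate reporting error, account for population shift, and limit costly omissions. The CHOIR framework of Rafe and Das (2026) collects these requirements in one accounting theorem, whose proof rests on Mondrian conformal prediction, weighted conformal prediction, and conformal risk control. This paper proves the whole theorem from one inequality with a one-display proof. Each record takes a turn as the test record, and the smallest of the resulting thresholds already meets the error budget for all records. The three parts of the theorem follow by substitution, with the original procedures, assumptions, and constants. The argument is self-contained and uses no rank distribution, oracle threshold, weighted exchangeability, or conditioning on the unordered sample.

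## 1. Introduction

An agency that audits a severity model needs to know how often its prediction sets miss the injury level of a motorcyclist or an unrestrained driver. The question is complicated by police reports that differ from medical assessments, by deployment in new counties, and by the unequal cost of different omissions.

Rafe and Das (2026) address these complications with CHOIR, a calibration layer for the ordered KABCO injury scale. Its guarantees culminate in the *certification accounting rule* of their Section 3.10, which is the main theorem considered here. Coverage of the true injury is at least $1-\alpha-\delta$ in an observed cell and at least $1-\alpha-\delta-d_{\mathrm{TV}}$ in a new stratum. Expected omission cost in an observed cell is at most $(\beta+\delta)\kappa_{\max}$. Their derivation passes through five intermediate theorems and three conformal validity results from the literature.

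This paper asks how much of that machinery is needed, and makes two contributions. First, it shows that any threshold keeping a monotone loss non-positive in total over an exchangeable sample keeps the expected test loss non-positive (Lemma 3.3). Second, it writes the three CHOIR calibration rules as one such threshold and proves one bound for it (Theorem 3.5). The accounting rule is then three special cases (Theorem 3.6). The contribution is the proof, since the guarantees themselves are known.

Section 2 reviews earlier arguments and Section 3 gives the proof. Section 4 compares the two routes, and Section 5 concludes.

## 2. Related work

### 2.1 Coverage within groups and under shift

Groupwise validity is classically proved by conditioning on group membership and ranking the scores inside the group (Vovk et al., 2005). Tibshirani et al. (2019) handle covariate shift through the conditional law of the test point given the unordered sample. Lei and Candès (2021) add the total-variation remainder for estimated weights, and Barber and Tibshirani (2025) place such results in a common conditioning framework.

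Another route uses a deterministic inequality for weighted p-values (Harrison, 2012). Barber et al. (2023) combine that inequality with swaps of the test point, and Pournaderi (2026) proves weighted validity by a change of measure to an i.i.d. sample. The swap, the passage to an extreme index, and the change of measure used below all have precedents in these papers.

### 2.2 Risk control and reporting noise

Angelopoulos et al. (2024) prove conformal risk control by comparing the deployed threshold with an oracle threshold computed from all $n+1$ losses. They also give a version for known covariate shift. Aldirawi and Guo (2026) treat the group-conditional case.

The closest earlier argument is that of Angelopoulos (2026, Theorem 1 and Proposition 1). It averages over leave-one-out thresholds, observes that each is feasible on the full sample, and compares them with the oracle. Bai and Ramdas (2026, Lemma 3.1) characterize validity by the same leave-one-out total.

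Treating groups and shifts alike as weights on a centered loss follows Gibbs et al. (2025) and Blot et al. (2025). The transfer from reported to true labels is the union bound of Rafe and Das (2026), with antecedents in Cauchois et al. (2022) and Stutz et al. (2023).

### 2.3 The gap

The p-value arguments address coverage and require quantiles to be translated into p-values. The risk arguments require an oracle and a proof that the oracle is valid. The proof below avoids both steps by comparing the swapped thresholds with their own minimum.

## 3. Framework and guarantees

As in Rafe and Das (2026), headings indicate provenance. A result is *established* if its statement is in the literature and *adapted* if it reworks known ideas. Every result is proved here.

### 3.1 Setup, notation, and standing assumptions

Let $\mathcal Y=\{1,\dots,K\}$ and $N=n+1$. A record $Z_i=(X_i,\tilde Y_i)$ consists of covariates and a reported injury. Records $1,\dots,n$ are used for calibration. Record $N$ is the test record, and $Y$ is its true injury.

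The score $s:\mathcal X\times\mathcal Y\to[0,1]$, the final-cell map $R$, the class map $\hat c$, and the estimated ratio $\hat w\ge0$ are measurable functions fitted on separate data and held fixed. CHOIR takes $s(x,y)=\max\{\hat F(y-1\mid x),\,1-\hat F(y\mid x)\}$ for a fitted distribution function $\hat F$, but the proof allows any score. Write $S_i=s(Z_i)$.

A declared map $\mathcal T$ assigns to each report $\tilde y$ a set $\mathcal T(\tilde y)\subseteq\mathcal Y$ of compatible injuries that contains $\tilde y$. For $t\in[0,\infty]$ and a cost $\varphi:\mathcal Y\to[0,\infty)$, put

$$
C_t(x)=\{y:s(x,y)\le t\},\qquad
C_t^\oplus(x)=\bigcup_{\tilde y\in C_t(x)}\mathcal T(\tilde y),\qquad
\varphi^+(\tilde y)=\max_{y\in\mathcal T(\tilde y)}\varphi(y).
$$

The severity cost $\kappa\ge 0$ is non-decreasing, with $\kappa_{\max}=\kappa(K)>0$. For the band $\mathcal T(\tilde y)=[\tilde y-b^+,\tilde y+b^-]\cap\mathcal Y$, the definition gives $\kappa^+(\tilde y)=\kappa(\min\{\tilde y+b^-,K\})$, which is the inflated cost used by CHOIR.

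**Assumption 3.1 (Exchangeability).** Under $\mathbb P$, the records $Z_1,\dots,Z_N$ are exchangeable.

**Assumption 3.2 (Covariate shift within class $c$).** Under $\mathbb P^*$, the calibration records are i.i.d. from $P$, and the test record is independent of them with law $P^*$. The class $A=\{\hat c=c\}$ has positive probability under both laws. Within $A$, the two laws share the conditional distribution of $\tilde Y$ given $X$, and the target covariate law $P^*_{X\mid c}$ is absolutely continuous with respect to $P_X$. Finally, $0<\int_A\hat w\,dP_X<\infty$, so that the tilted probability law $dQ_{\hat w,c}\propto\hat w\mathbf 1_A\,dP_X$ exists.

Fix $\alpha\in(0,1)$ and $\beta>0$. For the cell or class $A$ under study, let $I=\{i\le n:X_i\in A\}$ and $m=|I|$. CHOIR uses three thresholds,

$$
\hat q_a=\text{the }\lceil(1-\alpha)(m+1)\rceil\text{-th smallest of }(S_i)_{i\in I},\tag{1}
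$$

$$
\hat q_{\hat w}=\inf\Big\{t\ge0:\sum_{i\in I}\hat w(X_i)\mathbf 1\{S_i\le t\}\ge(1-\alpha)\Big(\sum_{i\in I}\hat w(X_i)+\hat w(X_N)\Big)\Big\},\tag{2}
$$

$$
\hat\lambda_a=\inf\Big\{t\ge0:\sum_{i\in I}\frac{\kappa^+(\tilde Y_i)}{\kappa_{\max}}\mathbf 1\{S_i>t\}+1\le\beta(m+1)\Big\}.\tag{3}
$$

A threshold is $\infty$ when the order statistic does not exist or the set is empty. Using $1$ in these cases gives the same prediction set, namely $\mathcal Y$.

### 3.2 The swap inequality

**Lemma 3.3 (Smallest swapped threshold; *adapted*).** *Let Assumption 3.1 hold. Let $\ell(z,t)$ be measurable and non-increasing in $t\in[0,\infty]$, with $|\ell(z,t)|\le G(z)$ and $\mathbb E\,G(Z_N)<\infty$. Let $\tau$ be a measurable $[0,\infty]$-valued function of $N$ records such that*

$$
\sum_{i=1}^N\ell\big(z_i,\tau(z_1,\dots,z_N)\big)\le0\qquad\text{for all }z_1,\dots,z_N.\tag{4}
$$

*Then $\mathbb E\,\ell\big(Z_N,\tau(Z_1,\dots,Z_N)\big)\le0$.*

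*Proof.* Let $\tau_j$ be the value of $\tau$ after $Z_j$ and $Z_N$ are swapped, and let $\tau_*=\min_j\tau_j$. Then

$$
N\,\mathbb E\,\ell(Z_N,\tau_N)
=\mathbb E\sum_{j=1}^N\ell(Z_j,\tau_j)
\le\mathbb E\sum_{j=1}^N\ell(Z_j,\tau_*)
\le0 .
$$

The equality is exchangeability, and the first inequality is monotonicity. The second is (4), because $\tau_*$ is the value of $\tau$ on a reordering of the same records. ∎

### 3.3 One threshold for coverage, shift, and risk

**Definition 3.4 (Common threshold).** Given a measurable weight $v:\mathcal X\to[0,\infty)$, a cost $\varphi:\mathcal Y\to[0,1]$, and a level $\gamma\ge0$, let $\tau$ be the smallest $t\ge0$ with

$$
\sum_{i=1}^n v(X_i)\,\varphi^+(\tilde Y_i)\,\mathbf 1\{S_i>t\}+v(X_N)\le\gamma\sum_{i=1}^N v(X_i),\tag{5}
$$

and let $\tau=\infty$ if there is none.

The left side of (5) is constant from each score up to the next. A smallest solution therefore exists among $0,S_1,\dots,S_n$ whenever any solution does, and $\tau$ is measurable. Multiplying $v$ by a positive constant does not change $\tau$.

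**Theorem 3.5 (Common omission bound; *adapted*).** *Let Assumption 3.1 hold, and let $\mathbb E\,v(X_N)=1$. Let $\mathbb P'$ be a law of $(Z_1,\dots,Z_N,Y)$ under which the records have density $u(X_N)$ with respect to their law under $\mathbb P$. Then*

$$
\mathbb E'\big[\varphi(Y)\mathbf 1\{Y\notin C^\oplus_\tau(X_N)\}\big]
\le\gamma+\mathbb E\big(u(X_N)-v(X_N)\big)_++\mathbb P'\big(Y\notin\mathcal T(\tilde Y_N)\big).\tag{6}
$$

*Proof.* Take

$$
\ell\big((x,\tilde y),t\big)=v(x)\big(\varphi^+(\tilde y)\mathbf 1\{s(x,\tilde y)>t\}-\gamma\big),
$$

which is non-increasing in $t$ and bounded in absolute value by $(1+\gamma)v(x)$. If $\tau<\infty$, condition (4) follows from (5) and $\varphi^+\le1$. If $\tau=\infty$, every term in (4) is non-positive.

Put $H=\varphi^+(\tilde Y_N)\mathbf 1\{S_N>\tau\}$. Lemma 3.3 gives $\mathbb E[v(X_N)H]\le\gamma$. Since $0\le H\le1$,

$$
\mathbb E'H=\mathbb E[u(X_N)H]\le\gamma+\mathbb E\big(u(X_N)-v(X_N)\big)_+ .
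$$

If $Y\in\mathcal T(\tilde Y_N)$ and $Y\notin C^\oplus_\tau(X_N)$, then $\varphi(Y)\le\varphi^+(\tilde Y_N)$ and $S_N>\tau$. Hence

$$
\varphi(Y)\mathbf 1\{Y\notin C^\oplus_\tau(X_N)\}\le H+\mathbf 1\{Y\notin\mathcal T(\tilde Y_N)\}.
$$

Taking $\mathbb E'$ proves (6). ∎

### 3.4 Certification accounting

**Theorem 3.6 (Certification accounting rule; *established*; Rafe and Das, 2026).** *In parts (i) and (iii), let Assumption 3.1 hold, let the final cell $A=\{R=a\}$ have positive probability, and suppose $\mathbb P(Y\notin\mathcal T(\tilde Y_N)\mid X_N\in A)\le\delta_a$. In part (ii), let Assumption 3.2 hold for $A=\{\hat c=c\}$, and suppose $\mathbb P^*(Y\notin\mathcal T(\tilde Y_N)\mid X_N\in A)\le\delta^*_c$.*

**(i) Observed final cell.**
$$
\mathbb P\big(Y\in C^\oplus_{\hat q_a}(X_N)\mid X_N\in A\big)\ge1-\alpha-\delta_a .
$$

**(ii) New stratum.**
$$
\mathbb P^*\big(Y\in C^\oplus_{\hat q_{\hat w}}(X_N)\mid X_N\in A\big)\ge1-\alpha-\delta^*_c-d_{\mathrm{TV}}\big(P^*_{X\mid c},Q_{\hat w,c}\big).
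$$

**(iii) Omission risk.**
$$
\mathbb E\big[\kappa(Y)\mathbf 1\{Y\notin C^\oplus_{\hat\lambda_a}(X_N)\}\mid X_N\in A\big]\le(\beta+\delta_a)\,\kappa_{\max}.
$$

*Proof.* Apply Theorem 3.5 with the following choices, scaling $v$ to have mean one. In part (ii), the exchangeable reference law $\mathbb P$ is $P^{\otimes N}$.

| Part | $v\propto$ | $\varphi$ | $\gamma$ | $\mathbb P'$ | $u$ |
|---|---|---|---|---|---|
| (i) | $\mathbf 1_A$ | $1$ | $\alpha$ | $\mathbb P(\cdot\mid X_N\in A)$ | $v$ |
| (ii) | $\hat w\mathbf 1_A$ | $1$ | $\alpha$ | $\mathbb P^*(\cdot\mid X_N\in A)$ | $dP^*_{X\mid c}/dP_X$ |
| (iii) | $\mathbf 1_A$ | $\kappa/\kappa_{\max}$ | $\beta$ | $\mathbb P(\cdot\mid X_N\in A)$ | $v$ |

The last column is the required density, by the definition of conditional probability in (i) and (iii) and by Assumption 3.2 in (ii).

Under $\mathbb P'$ the test covariate lies in $A$, and $\tau$ is then the CHOIR threshold. In row (iii), inequality (5) is the inequality in (3). In row (ii), subtracting both sides of (5) from $\sum_{i\le N}v(X_i)$ gives the inequality in (2). The same subtraction in row (i) says that at least $(1-\alpha)(m+1)$ scores in the cell are at most $t$, and the smallest such $t$ is (1).

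The middle term of (6) vanishes in rows (i) and (iii). In row (ii), $u$ and $v$ are the densities of $P^*_{X\mid c}$ and $Q_{\hat w,c}$ with respect to $P_X$, so this term is their total-variation distance. The last term of (6) is at most the declared allowance. Taking complements in (i) and (ii), and multiplying by $\kappa_{\max}$ in (iii), completes the proof. ∎

**Remark 3.7 (Deployed sets and edge cases).** Enlarging a set preserves all three bounds. They therefore hold with CHOIR's singleton fallback for empty sets, and (i) and (iii) hold together at the threshold $\max\{\hat q_a,\hat\lambda_a\}$. Ties, cells with no calibration records, and zero weights are all covered by the proof as written. If only the $m+1$ records of a cell are assumed exchangeable, given which records fall in it, apply Theorem 3.5 to those records with $u=v=1$ and average over the memberships.

**Corollary 3.8 (Reported labels and fatal omission; *established*).** *The bounds of Theorem 3.6 hold with $(Y,C^\oplus,\kappa^+)$ replaced by $(\tilde Y_N,C,\kappa)$ and with zero reporting allowance. Moreover, let Assumption 3.1 hold and suppose that $Y=K$ implies $\tilde Y_N=K$. If $\hat\lambda$ is (3) with $A=\mathcal X$ and cost $\mathbf 1\{\tilde Y_i=K\}$, then*

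$$
\mathbb P\big(Y=K,\ Y\notin C^\oplus_{\hat\lambda}(X_N)\big)\le\beta .
$$

*Proof.* For the first claim, take $Y=\tilde Y_N$ and $\mathcal T(\tilde y)=\{\tilde y\}$. For the second, $C_t\subseteq C_t^\oplus$ shows that the event is contained in $\{\tilde Y_N=K,\ \tilde Y_N\notin C_{\hat\lambda}(X_N)\}$. The reported-label form of (iii) bounds the probability of that event by $\beta$. ∎

## 4. Discussion

The table lists the steps in the existing derivations and what replaces each one.

| Existing step | Replacement |
|---|---|
| Condition on cell membership, prove exchangeability within the cell, and average over its size | The factor $\mathbf 1_A$ in $v$ |
| Bound a rank, or convert a weighted quantile to a p-value and apply Harrison's inequality | Lemma 3.3 |
| Find the law of the test point given the unordered weighted sample | The identity $\mathbb E'H=\mathbb E[u(X_N)H]$ |
| Construct an oracle threshold, prove it valid, and compare it with the deployed one | A minimum of $N$ numbers |
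| Treat reporting noise separately for coverage and for risk | One pointwise inequality |

The existing proofs could also be unified by deriving all three parts from the covariate-shift form of conformal risk control in Angelopoulos et al. (2024). That result would itself need a proof, and Lemma 3.3 supplies the shorter one. Even the unweighted argument of Angelopoulos (2026) uses a second algorithm, whose risk is bounded separately. Here the comparison threshold $\tau_*$ is an output of the deployed rule, so its feasibility is the hypothesis itself. For the same reason, the lemma needs neither a symmetric rule nor a right-continuous loss.

Theorem 3.5 also covers a combination that CHOIR leaves out. Taking $v$, $u$, and $\mathbb P'$ from row (ii) and $\varphi$ and $\gamma$ from row (iii) bounds the omission cost in a new stratum by $(\beta+\delta^*_c+d_{\mathrm{TV}})\kappa_{\max}$, provided the weighted threshold (5) is used.

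## 5. Conclusion

The cell, transfer, and risk guarantees of CHOIR follow from one observation. The smallest threshold obtained by swapping the test record with each record in turn meets the budget for the whole sample. Cells and shifts enter through a weight, and reporting error enters through a pointwise inequality.

The proof leaves the scope of the certificate unchanged. The bounds average over calibration samples, the reporting allowance is declared, and the total-variation term is a population quantity. The separate results of Rafe and Das (2026) on set width, sharpness, and shift diagnostics are not part of the accounting theorem and are not revisited here.
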